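# LP Rounding Is Optimal for Single-Commodity Toll Booths with Integral Costs and Bounded Tolls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to induce a prescribed flow in a routing game with as few tolled arcs as possible. For one commodity of homogeneous players and integral arc costs, the LP rounding algorithm of Harks, Schäfer and Sieg is an $M$-approximation whenever some optimal solution has tolls at most $M$. We prove that, for every fixed integer $M\ge2$, achieving any smaller constant is NP-hard. This holds when the prescribed flow uses a single arc. It also holds when the flow is socially optimal for affine latencies and uses every arc.

The same construction shows that, for large fixed $L$, the minimum $L$-length bounded edge cut in undirected graphs with unit lengths is NP-hard to approximate within $(3-2\sqrt2)L-O(1)$. This improves the previous bound of $\Omega(\sqrt L)$ and is tight up to a constant factor.

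## 1 Introduction

Drivers who choose their routes selfishly may cause far more delay than necessary. Tolls can remove this inefficiency, but every tolled road needs a booth. Harks, Schäfer and Sieg [9] proposed a simple way to keep the number of booths small: minimize the sum of the tolls by linear programming, and build a booth wherever the solution is positive.

For one commodity and integral costs, this algorithm, called LPR, uses at most $M$ times the optimal number of booths, where $M$ is the largest toll in an optimal solution. The analysis looks wasteful, since it allows every toll of size $M$ to be traded for $M$ tolls of size one. We show that, for fixed $M$, this loss cannot be avoided unless $\mathsf P=\mathsf{NP}$.

**Network Routing Games.** We consider one commodity of homogeneous players. A given demand is routed from $s$ to $t$ in a directed network with $n$ vertices and arc latencies $\ell_a$. Non-negative tolls $\tau$ *induce* a flow $f$ if every path carrying flow is a shortest path for the costs $\ell_a(f_a)+\tau_a$. They are *opt-inducing* if $f$ minimizes $\sum_a f_a\ell_a(f_a)$.

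**Network Toll Problems.** The *min-toll-booth problem* asks for $f$-inducing tolls with as few positive entries as possible. With $c_a=\ell_a(f_a)$, it is a case of the *min-support path-raising problem* [9]. There we seek offsets $\alpha\ge0$ of minimum support that make all designated $s,t$-paths shortest for $c+\alpha$. All arcs have unit weight in this paper. We call an instance *$M$-bounded* if $c$ is integral and some optimal solution has all offsets at most $M$.

In the *single-arc* case, the only designated path is an arc $\bar a$ from $s$ to $t$. By [9, Theorem 1], this case is equivalent to the *minimum $L$-length bounded cut problem*: delete as few arcs as possible so that no $s,t$-path of length at most $L$ remains. In the undirected versions, an offset or deletion affects both directions of an edge.

**Our Results.**

1. For every fixed $M\ge2$, it is NP-hard to approximate $M$-bounded single-arc instances within any constant below $M$. This holds in acyclic networks and in undirected networks (Theorem 2 and Corollary 1). The reduction has quasi-polynomial size even for polylogarithmic $M$.

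2. For large fixed $L$, it is NP-hard to approximate minimum $L$-length bounded cut within $(3-2\sqrt2)L-O(1)$ in simple undirected graphs with unit lengths (Theorem 3). The approximation threshold is therefore $\Theta(L)$. We do not determine the leading constant.

3. For fixed $M\ge2$, the threshold $M$ also holds for $M$-bounded instances of the opt-inducing problem with affine latencies, even if the optimal flow uses every arc (Theorem 4).

Our networks contain many disjoint *tracks* from $s$ to $t$, and the cost of each must be raised by $M$. The tracks are joined by *links* that are too expensive to toll. If a given formula is satisfiable, about one toll per track suffices. Otherwise, the links force the distance from $s$ to rise in unit steps, and a typical track needs about $M$ tolls.

**Related Work.** Hearn and Ramana [10] introduced the min-toll-booth problem. Harks et al. [9] obtained the hardness factor $1.1377$ for one commodity from a result of Baier et al. [3] on length bounded cuts. Basu, Lianeas and Nikolova [5] proved the same factor for opt-inducing tolls. When all arcs are used, they proved NP-hardness and left hardness of approximation open.

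The closest earlier result is due to Lee [11]. Under the Unique Games Conjecture, he proved hardness $\Omega(L)$ for length bounded vertex cuts and directed cuts, and $\Omega(\sqrt L)$ for undirected edge cuts. Together with the recent proof of the conjecture [13], this already excludes a constant factor independent of $M$. Chlamtáč and Kolman [6] gave an approximation factor of $0.44L+O(1)$, against our lower bound of about $0.171L$.

For fixed $M$, the conversion of LP gaps into Unique Games hardness by Ene, Vondrák and Wu [8] offers another approach to our first result. It relies on equality constraints, which here are edges of cost zero and are unavailable with unit lengths. Our reductions start from the PCP theorem and parallel repetition.

We borrow several ideas. Cyclic counters appear in the reductions of Svensson [15] and Lee [11], and our layered network follows Lee's. The protocol with one game for each pair of provers is due to Chuzhoy and Naor [7]. From OpenAI's vertex cover reduction [12] we take the norm defined by compatible answers, the decoding of Lipschitz gradients, and the resampling of one prover's question.

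We add a counter that is Lipschitz everywhere, so that the intended solution never pays for a link. We also prove a variance bound for compressed answers (Lemmas 3 and 4), which keeps the instances small.

## 2 Lipschitz Counter Problem

A *system* $(W,d,U)$ consists of a finite set $W$ with the uniform distribution, a rational pseudometric $d$, and a permutation $U$ of $W$. A function $F:W\to\mathbb R$ is *Lipschitz* if $|F(\omega)-F(\omega')|\le d(\omega,\omega')$ for all $\omega,\omega'$.

A *$(p,\varepsilon)$-counter* is a Lipschitz function $H:W\to[0,p-1]$ such that
$$H(U\omega)\ge H(\omega)-1\qquad\text{for all }\omega,$$
with strict inequality on at most a $(1+\varepsilon)/p$ fraction of $W$. The system is *$\varepsilon$-flat* if every Lipschitz $F$ satisfies
$$\mathbb E\,(F(U\omega)-F(\omega))^2\le\varepsilon.$$

**Theorem 1.** *Let $p_1,\dots,p_g\ge2$ be pairwise coprime integers with product $p$ and sum $B$, and let $1/\varepsilon$ be a positive integer. For some $k=\Theta(p^3B^9\varepsilon^{-5})$, a 3-CNF formula of size $\nu\ge2$ can be transformed in deterministic time $\nu^{k^{O(1)}}$ into a system with $d\le p$ and*
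$$\log|W|=O\big(k^2\log k\log\nu+Bk^{8/3}\log^2k\big).$$
*If the formula is satisfiable, the system has a $(p,\varepsilon)$-counter. Otherwise, it is $\varepsilon$-flat.*

The rest of this section proves the theorem. We write $|\cdot|$ for the Euclidean norm of a vector and $y_+=\max(y,0)$.

**Construction.** Fix a small constant $c>0$ and then a large constant $C$. Let $k$ be the least cube that is at least $Cp^3B^9\varepsilon^{-5}$, and put
$$h=k^{2/3},\qquad \theta=\lceil c\varepsilon\sqrt k/B^2\rceil,\qquad \lambda=4pB/\theta.$$

We use the following consequence of the PCP theorem [1, 2] and parallel repetition [14]. In time $\nu^{O(\log k)}$ one can construct a bipartite multigraph, an alphabet $\Sigma$ of size $k^{O(1)}$, and a nonempty relation on $\Sigma$ for every edge. If the formula is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, no labeling satisfies more than a $k^{-5}$ fraction.

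A *seed* $r=(e_{ij})_{1\le i<j\le k}$ is a tuple of edges. Prover $i$ receives the left end of $e_{ij}$, and prover $j$ receives its right end. A prover's *question* is the tuple of $k-1$ vertices it receives. Two seeds are *adjacent* if at most one prover receives different questions in them.

Next we represent the strings $A\in\Sigma^{k-1}$ by unit vectors $\varphi(A)\in\{\pm D^{-1/2}\}^D$, where $D=\Theta(hk\log k)$ is a square. We require that
$$\tfrac12|z|\le\Big|\sum_A z_A\varphi(A)\Big|\le2|z|\quad\text{if $z$ has at most $h$ nonzero entries.}\tag{1}$$
For random signs and a fixed support, (1) fails with probability $e^{O(h)-\Omega(D)}$ [4, Lemma 5.1]. For a suitable $D$, the expected number of failing supports is below one. Fixing the vectors one at a time by conditional expectations takes time $\exp(k^{O(1)})$.

Let $J=\{(l,y):l\in[g],\ y\in\mathbb Z_{p_l}\}$, and divide $\mathbb R^{BD}$ into blocks of dimension $D$ indexed by $J$. An *answer* is a pair $a=(\beta,A)\in J\times\Sigma^{k-1}$. Its vector $\varphi(a)$ equals $\varphi(A)$ in block $\beta$ and is zero elsewhere. Since the blocks are orthogonal, (1) also holds for answers.

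Let $\Omega_r$ be the set of tuples $(a_1,\dots,a_k)$ whose strings satisfy the relations of all edges $e_{ij}$. For $x=(x_1,\dots,x_k)\in\mathbb R^N$, where $N=kBD$, define
$$\|x\|_r=\max_{a\in\Omega_r}\sum_{i=1}^k|\langle x_i,\varphi(a_i)\rangle|\ \le\ \sqrt k\,|x|.$$
This seminorm is the support function of
$$K_r=\operatorname{conv}\{(\pm\varphi(a_1),\dots,\pm\varphi(a_k)):a\in\Omega_r\}.$$

Truncate a standard Gaussian and round both its values and their probabilities. This gives a list $Y$ of $k^{O(1)}$ rationals whose uniform distribution can be coupled to the Gaussian with mean squared error at most $1/(kN)$. Put $X=Y^N$, treating repeated entries as distinct. A uniform $x\in X$ and a standard Gaussian $\xi\in\mathbb R^N$ can then be coupled so that
$$k\,\mathbb E|x-\xi|^2\le1.\tag{2}$$

The set $W$ consists of all pairs $(r,x)$ with $x\in X$. Join $(r,x)$ to $(r,x')$ by an edge of length $\lambda\|x-x'\|_r$. For adjacent seeds, join $(r,x)$ to $(r',x)$ by an edge of length $2\lambda$. Let $d$ be the minimum of $p$ and the shortest-path distance.

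The permutation $U$ fixes $r$ and moves block $(l,y+1)$ of each $x_i$ to position $(l,y)$. All objects can be computed by enumeration in the stated time. Counting seeds and points of $X$ gives the bound on $|W|$.

**Completeness.** Each modulus $p_l$ selects a position on its cycle, and the Chinese remainder theorem combines these positions into one counter.

**Lemma 1.** *If the formula is satisfiable, the system has a $(p,\varepsilon)$-counter.*

*Proof.* Fix a labeling that satisfies all edges, and let $A_i$ be the string it assigns to prover $i$'s question. Let $\psi$ clip a real number to $[-1,1]$. For $\beta\in J$, define the score
$$Z_\beta(r,x)=\sum_{i=1}^k\psi\big(\langle x_i,\varphi(\beta,A_i)\rangle\big).$$
Replacing $x$ by $x'$ changes a score by at most $\|x-x'\|_r$. Replacing $r$ by an adjacent seed changes it by at most $2$.

For each $l$, let $w^l$ be the probability vector on $\mathbb Z_{p_l}$ with
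$$w^l_y\ \propto\ \Big(Z_{l,y}-\max_{y'}Z_{l,y'}+\theta\Big)_+.$$
The numbers $w_z=\prod_l w^l_{z\bmod p_l}$, for $0\le z<p$, form a probability vector. Define $H=\sum_z z\,w_z$.

Suppose that every score changes by at most $\delta$. Each unnormalized weight changes by at most $2\delta$, and each normalizing sum is at least $\theta$. Hence $w^l$ changes by at most $4p_l\delta/\theta$ in $\ell_1$-norm. It follows that $H$ changes by at most $4pB\delta/\theta=\lambda\delta$. As $0\le H\le p-1$, the function $H$ is Lipschitz.

The permutation $U$ shifts $w$ cyclically, so
$$H(U\omega)=H(\omega)-1+p\,w_0(\omega).$$
It remains to bound $\Pr[w_0>0]$. Fix $r$. The scores are independent and identically distributed, because they use disjoint blocks.

At a Gaussian point $\xi$, the difference of two scores is a sum of $2k$ independent clipped standard Gaussians. By the Berry–Esseen theorem, it lies in $[-3\theta,3\theta]$ with probability $O(\theta/\sqrt k)$. By (2) and Markov's inequality, passing from $\xi$ to $x$ changes a given score by more than $\theta$ with probability at most $1/\theta$. Two given scores at $x$ are thus within $\theta$ of each other with probability
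$$\kappa\le O(\theta/\sqrt k)+2/\theta\le\varepsilon/(2B^2),$$
by the choice of $c$ and $C$.

If $w^l_0>0$, then $Z_{l,0}$ is either the unique maximum on its cycle or within $\theta$ of another score on it. Therefore
$$\Pr[w_0>0]\le\prod_l\Big(\frac1{p_l}+p_l\kappa\Big)\le\frac{e^{B^2\kappa}}p\le\frac{1+\varepsilon}p.\qquad\square$$

**Soundness.** From now on the formula is unsatisfiable. We decode a vector $u\in\mathbb R^{BD}$ into the weights
$$q(u)_a=\big(|\langle u,\varphi(a)\rangle|-2|u|/\sqrt h\big)_+.$$

**Lemma 2.** *The vector $q(u)$ has fewer than $h$ nonzero entries, and $|q(u)-q(u')|^2\le32|u-u'|^2$. Moreover, every vector $z$ indexed by answers satisfies*
$$|z|\le2\Big|\sum_a z_a\varphi(a)\Big|+5\|z\|_1/\sqrt h.\tag{3}$$

*Proof.* Transposing (1) gives $\sum_{a\in S}\langle u,\varphi(a)\rangle^2\le4|u|^2$ for every set $S$ of at most $h$ answers. This proves the support bound.

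The supports of $q(u)$ and $q(u')$ together contain at most $2h$ answers. On these, the vector of inner products changes by at most $\sqrt8\,|u-u'|$ in norm, and so does the vector of thresholds. This proves the second claim.

For (3), sort the entries of $z$ by decreasing absolute value and split $z$ into pieces $z^0,z^1,\dots$ of $h$ entries. Then $|z^{j+1}|\le\|z^j\|_1/\sqrt h$, so $\sum_{j\ge1}|z^j|\le\|z\|_1/\sqrt h$. By (1), we have $|z^0|\le2|\sum_a z_a\varphi(a)|+4\|z\|_1/\sqrt h$. Add the two bounds. $\square$

The extreme points of $K_r$ have squared norm $k$. The next lemma shows that a choice of points that varies slowly with $r$ must stay much closer to the origin.

**Lemma 3.** *Let $\delta\ge1$. Suppose that $v(r)\in K_r$ for every seed, and that $|v(r)-v(r')|\le\delta$ for adjacent seeds. Then $\mathbb E_r|v(r)|^2=O(k^{1/3}\delta^{4/3})$.*

*Proof.* Let $v^{(j)}(r)$ be the average of $v$ over all seeds that agree with $r$ on the questions of all provers other than $j$. Then $|v-v^{(j)}|\le\delta$. Put $q_i=q(v_i)$ and $q_{ij}=q(v_i^{(j)})$. By Lemma 2,
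$$\sum_{i\ne j}|q_i-q_{ij}|^2\le32\delta^2\qquad\text{for every }j.\tag{4}$$

Call $r$ *bad* if, for some $i<j$, an answer in the support of $q_{ij}$ and an answer in the support of $q_{ji}$ satisfy $e_{ij}$. Fix $i<j$ and all edges other than $e_{ij}$. Then $q_{ij}$ depends only on the left end of $e_{ij}$, and $q_{ji}$ only on its right end. List each support in a fixed order. Every pair of list positions defines a labeling of the bipartite graph, with arbitrary labels where a list is too short.

Hence a seed is bad with probability at most $k^2h^2k^{-5}\le1/k$. Since $|v|^2\le k$, bad seeds contribute at most $1$ to the expectation.

Now fix a seed that is not bad, and put $V=|v|^2$ and $\Lambda=k^{1/3}\delta^{4/3}$. Write $v_i=\mathbb E[\sigma_i\varphi(a_i)]$ for a joint distribution of signs $\sigma_i$ and tuples $(a_1,\dots,a_k)\in\Omega_r$. Define $\mu_i(a)=\mathbb E[\sigma_i\mathbf 1_{a_i=a}]$. Then $v_i=\sum_a\mu_i(a)\varphi(a)$ and $|\mu_i(a)|\le\Pr[a_i=a]$. Using $k/h\le\Lambda$ and the Cauchy–Schwarz inequality,
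$$V=\sum_{i,a}\mu_i(a)\langle v_i,\varphi(a)\rangle\le\sum_{i,a}|\mu_i(a)|\,q_i(a)+2\sqrt{V\Lambda}.\tag{5}$$

Let $I(i,a)=\{j\ne i:q_{ij}(a)=0\}$. By (4),
$$\sum_{(i,a):\,j\in I(i,a)}q_i(a)^2\le32\delta^2\qquad\text{for every }j.\tag{6}$$
Put $R=(\delta k)^{2/3}$, so that $\delta^2k/R=\delta\sqrt R=\Lambda$. Call $(i,a)$ *fragile* if $|I(i,a)|>R$.

Summing (6) over $j$ shows that the values $q_i(a)^2$ of the fragile pairs add up to at most $32\Lambda$. By (3), the vector of all $\mu_i(a)$ has norm at most $2\sqrt V+5\sqrt\Lambda$. The fragile pairs therefore contribute $O(\sqrt{V\Lambda}+\Lambda)$ to (5).

For the remaining pairs, fix a tuple in $\Omega_r$, and let $S$ be the set of $i$ for which $(i,a_i)$ is not fragile. Since $r$ is not bad, any two distinct provers satisfy
$$j\in I(i,a_i)\quad\text{or}\quad i\in I(j,a_j).\tag{7}$$
Thus $\binom{|S|}2\le R|S|$, which gives $|S|\le2R+1$. Put $y_i=q_i(a_i)^2\le1$ and $y=\sum_{i\in S}y_i$. By (7) and (6),
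$$y^2\le y+2\sum_{j\in S}y_j\sum_{i\in S:\,j\in I(i,a_i)}y_i\le(1+64\delta^2)\,y.$$
Hence $\sum_{i\in S}q_i(a_i)\le\sqrt{|S|\,y}=O(\delta\sqrt R)=O(\Lambda)$. Averaging over tuples bounds the contribution of the remaining pairs to (5).

Altogether $V=O(\sqrt{V\Lambda}+\Lambda)$, so $V=O(\Lambda)$. $\square$

**Lemma 4.** *If the formula is unsatisfiable, the system is $\varepsilon$-flat.*

*Proof.* Let $F$ be Lipschitz. Extend $F(r,\cdot)/\lambda$ to $\mathbb R^N$ by
$$F_r(y)=\min_{x\in X}\big(F(r,x)/\lambda+\|y-x\|_r\big).$$
This function is $1$-Lipschitz for $\|\cdot\|_r$, so its gradient exists and lies in $K_r$ almost everywhere. For adjacent seeds, comparison with a nearest point of $X$ gives
$$|F_r(y)-F_{r'}(y)|\le\rho(y):=2+2\sqrt k\,\min_{x\in X}|y-x|.$$
By (2), we have $\mathbb E\rho(\xi)^2\le16$.

For $0<t\le1$, Gaussian integration by parts yields
$$v_{t,y}(r):=\mathbb E\,\nabla F_r(y+\sqrt t\,\xi)=t^{-1/2}\,\mathbb E\big[\xi\,F_r(y+\sqrt t\,\xi)\big].$$
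The first expression shows that $v_{t,y}(r)\in K_r$. The second, with Bessel's inequality, shows that Lemma 3 applies with
$$\delta^2=t^{-1}\,\mathbb E\rho(y+\sqrt t\,\xi)^2\ge1.$$

Let $y_t$ be a centered Gaussian with covariance $(1-t)I$. The Itô isometry gives the standard identity
$$\operatorname{Var}F_r(\xi)=\int_0^1\mathbb E\,|v_{t,y_t}(r)|^2\,dt.$$
Since $y_t+\sqrt t\,\xi$ is a standard Gaussian, Lemma 3 and Jensen's inequality imply
$$\mathbb E_r\operatorname{Var}F_r(\xi)\le O(k^{1/3})\int_0^1(16/t)^{2/3}\,dt=O(k^{1/3}).$$

By (2), the same bound holds with a uniform $x\in X$ in place of $\xi$. Finally, $U$ fixes $r$ and permutes $X$. Therefore
$$\mathbb E(F(U\omega)-F(\omega))^2\le4\lambda^2\,\mathbb E_r\operatorname{Var}F_r(x)=O\Big(\frac{p^2B^6}{c^2\varepsilon^2k^{2/3}}\Big).$$
This is at most $\varepsilon$ for large enough $C$. $\square$

Lemmas 1 and 4 complete the proof of Theorem 1.

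## 3 Min-Support Path-Raising Problem

We first recall the upper bound, in the single-commodity form that we need.

**Proposition 1** ([9, Corollary 4]). *On $M$-bounded single-commodity instances, LPR with an integral optimal LP solution is a polynomial-time $M$-approximation.*

*Proof.* The feasible offsets are described by $\alpha\ge0$ and $\delta_v-\delta_u-\alpha_{uv}\le c_{uv}$, with equality on the arcs of designated paths. The constraint matrix is totally unimodular, so an integral minimizer of $\sum_a\alpha_a$ can be computed efficiently. Its support has size at most $\sum_a\alpha_a\le M\cdot\mathrm{OPT}$. $\square$

**The Layered Network.** Take a system from Theorem 1. Choose positive integers $M,b$ and a rational $\sigma\in(0,1)$ with
$$\sigma(b-p+1)\ge M.\tag{8}$$
The vertices are the pairs $(i,\omega)$ with $0\le i\le b$ and $\omega\in W$. Layer $0$ is contracted to $s$, and layer $b$ to $t$. For $0\le i<b$, we add:

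- a *track arc* from $(i,\omega)$ to $(i+1,U\omega)$, for every $\omega$;
- a *link* of length $\lceil\sigma+d(\omega,\omega')\rceil$ from $(i,\omega)$ to $(i+1,\omega')$, for all $\omega,\omega'$.

For a function $\pi$ on the vertices, let $\operatorname{inc}(\pi)$ be the number of track arcs along which $\pi$ strictly increases.

**Lemma 5.**

*(a) If the system has a $(p,\varepsilon)$-counter, there is a function $\pi$ with values in $\{0,\dots,M\}$, $\pi(s)=0$ and $\pi(t)=M$, that never decreases along a track arc and changes by at most the length across each link. It satisfies*
$$\operatorname{inc}(\pi)\le(1+\varepsilon)\,b\,|W|/p.$$

*(b) Suppose that the system is $\varepsilon$-flat. Let $\pi$ be integer-valued with $\pi(t)-\pi(s)\ge M$, and let it increase by at most the length along each link. Then*
$$\operatorname{inc}(\pi)\ge\Big(M-\frac{b\varepsilon}{(1-\sigma)^2}\Big)|W|.$$

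*Proof.* (a) Consider the function $\sigma(i+H(\omega)-p+1)$. It is at most $0$ in layer $0$ and, by (8), at least $M$ in layer $b$. It changes by at most $\sigma+d(\omega,\omega')$ across a link. It never decreases along a track arc, and it increases on at most a $(1+\varepsilon)/p$ fraction of these arcs. Round it down and clip it to $[0,M]$ to obtain $\pi$.

(b) For each layer $i<b$, define the Lipschitz function
$$F_i(\omega')=\min_\omega\big(\pi(i,\omega)+d(\omega,\omega')\big).$$
Then $F_i(\omega)\le\pi(i,\omega)$, and the links give $\pi(i+1,\omega')\le\lceil\sigma+F_i(\omega')\rceil$. With $\Delta=F_i(U\omega)-F_i(\omega)$, we obtain
$$\pi(i+1,U\omega)-\pi(i,\omega)\le\lceil\sigma+\Delta\rceil\le1+\frac{\Delta^2}{(1-\sigma)^2}.$$
The last inequality is clear if $\Delta\le1-\sigma$. Otherwise it follows from $\sigma+\Delta\le\Delta/(1-\sigma)\le\Delta^2/(1-\sigma)^2$.

Since $U$ is a permutation, the increments on all track arcs sum to $|W|(\pi(t)-\pi(s))\ge M|W|$. Discard the increments that are not positive, and apply the displayed bound to the others. By flatness, the values $\Delta^2$ sum to at most $\varepsilon|W|$ in each layer. The claim follows. $\square$

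**Hardness and Inapproximability.**

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$. Given an integer $M\ge2$ and a 3-CNF formula of size $\nu$, one can compute in time $\nu^{M^{O(1)}}$ an $M$-bounded single-arc instance and a number $T$ such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}\le T$;*
- *otherwise, $\mathrm{OPT}>(1-\epsilon)MT$.*

*The network can be chosen acyclic or undirected. As $M\to\infty$, its number of vertices satisfies $\log n\le M^{8+o(1)}+M^{6+o(1)}\log\nu$.*

*Proof.* Let $p_1,\dots,p_g$ be the shortest initial sequence of primes with product $p\ge8M/\epsilon$. By Chebyshev's bounds, $p=O(M\log M)$ and $B=O(\log^2M)$. Put
$$\sigma=\tfrac12,\qquad b=p+2M,\qquad \frac1\varepsilon=\Big\lceil\frac{16b}{\epsilon M}\Big\rceil,\qquad T=(1+\epsilon/4)^2|W|.$$
Then $k=M^{3+o(1)}$, which gives the bounds on time and size.

Give each track arc cost $0$. Replace each link by $M|W|+1$ parallel arcs whose cost is its length. Add the designated arc $\bar a$ with cost $M$. The following argument applies whether or not we keep the directions. An offset on $\bar a$ is useless, and no other offset needs to exceed $M$. So the instance is $M$-bounded.

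Suppose the formula is satisfiable. Take $\pi$ from Lemma 5(a), and put offset $M$ on the track arcs where $\pi$ increases. Every arc now costs at least the change of $\pi$ across it, so every $s,t$-path costs at least $M$. The number of raised arcs is at most $(1+\varepsilon)(1+2M/p)|W|\le T$.

Suppose the formula is unsatisfiable, and let $S$ be a feasible support with $|S|\le M|W|$. Every link has a copy outside $S$. Let $\pi(u)$ be the minimum of $M$ and the distance from $s$ to $u$ after deleting $S$ and $\bar a$. Feasibility gives $\pi(t)=M$, and $\pi$ increases along a track arc only if that arc is in $S$. By Lemma 5(b),
$$|S|\ge(M-4b\varepsilon)|W|\ge(1-\epsilon/4)M|W|>(1-\epsilon)MT.\tag{9}$$
Supports of size above $M|W|$ satisfy this bound as well. $\square$

**Corollary 1.** *For every fixed $M\ge2$, approximating $M$-bounded single-arc instances within any constant below $M$ is NP-hard. Without a bound on $M$, there is no polynomial-time $(\log n)^{1/8-\eta}$-approximation for any fixed $\eta>0$, unless $\mathsf{NP}$ has deterministic quasi-polynomial-time algorithms. Both statements hold for acyclic and for undirected networks.*

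*Proof.* For the first statement, take $\epsilon$ small. For the second, take $\epsilon=1/2$ and $M=\lceil\sqrt{\log\nu}\,\rceil$, so that $\log n\le M^{8+o(1)}$. $\square$

**Unit Lengths.** We next remove the arcs of cost zero. The length bound then includes the number of layers, so we use as few layers as (8) allows.

**Theorem 3.** *For every sufficiently large fixed $L$, it is NP-hard to approximate the minimum $L$-length bounded edge cut within $(3-2\sqrt2)L-O(1)$ in simple undirected graphs with unit lengths and capacities.*

*Proof.* Let $M$ be the integer nearest to $(L+1)/(2+\sqrt2)$, and put
$$p=L+1-2M,\qquad b=M+p,\qquad \sigma=M/(M+1).$$
Then (8) holds and $L+1=b+M$. Apply Theorem 1 with the single modulus $p$ and a small constant $\varepsilon$.

Replace each track arc by one edge. Replace each link of length $e$ by $M|W|+1$ internally disjoint paths with $e+1$ edges each. The resulting graph is simple.

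If the formula is satisfiable, delete the track edges on which the function $\pi$ of Lemma 5(a) increases. The function $i+\pi(i,\omega)$ changes by $1$ across every remaining track edge. It changes by at most $e+1$ between the ends of a link of length $e$. The distance from $s$ to $t$ is therefore at least $b+M>L$.

If the formula is unsatisfiable, let $S$ be a feasible cut with $|S|\le M|W|$. Each link retains an intact path. Define $\pi(i,\omega)$ as the distance from $s$ to $(i,\omega)$ after deleting $S$, minus $i$. This function satisfies the hypotheses of Lemma 5(b), and $\operatorname{inc}(\pi)\le|S|$.

As $\varepsilon\to0$, the ratio of the two bounds in Lemma 5 tends to
$$\frac{Mp}{M+p}=(3-2\sqrt2)L+O(1).\qquad\square$$

## 4 Min-Toll-Booth Problem

The flow prescribed in Theorem 2 is not socially optimal, and it leaves almost every arc unused. We now show that neither feature is needed.

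**Theorem 4.** *For every fixed $M\ge2$, it is NP-hard to approximate the minimum support of opt-inducing tolls within any constant below $M$. This holds for $M$-bounded single-commodity instances on acyclic networks with affine latencies and a unique optimal arc flow that is positive on every arc.*

*Proof.* Take the layered network, before links are copied, with the parameters of Theorem 2. Subdivide every link into *unit links* of length one, and let $V$ be the resulting vertex set. Add a copy $u^+$ of each $u\in V$. The origin is $s$ and the destination is $t^+$. The new network has the following arcs, each with a *reduced cost* $\tilde c$.

| Type | Arcs | $\tilde c$ | Copies |
|---|---|---|---|
| light | $(s,u)$ for $u\ne s$, and $(u^+,t^+)$ for $u\ne t$ | $0$ | $1$ |
| light | $(u,v^+)$ and $(v,u^+)$ for each unit link $uv$ | $-1$ | $1$ |
| track | all track arcs | $0$ | $N_1$ |
| heavy | $(u,u^+)$ for $u\in V$ | $0$ | $N_2$ |
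| heavy | $(s,t)$ | $M$ | $N_2$ |

Here $N_0$ is the number of light arcs, $N_1=\lceil N_0/\epsilon\rceil$, and $N_2=N_0+N_1M|W|+1$. The network is acyclic, and every arc lies on an $s,t^+$-path. Choose one such path for each arc, and route one unit along every chosen path. This defines the demand and a flow $f$ that is positive on every arc.

Let $\operatorname{pos}$ number the vertices in topological order. For an arc $a=(u,v)$, put $\Delta_a=\operatorname{pos}(v)-\operatorname{pos}(u)$ and
$$c_a=4M\Delta_a+\tilde c_a,\qquad \hat c_a=6M\Delta_a,\qquad \ell_a(x)=2c_a-\hat c_a+(\hat c_a-c_a)\frac{x}{f_a}.$$
Both coefficients of $\ell_a$ are positive. At $f$, the latency of $a$ is the integer $c_a$, and its marginal cost is $\hat c_a$. All paths have the same marginal cost, so $f$ is optimal. By strict convexity, the optimal arc flow is unique.

Since every arc is used, non-negative tolls induce $f$ exactly when
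$$\tau_a=\pi(v)-\pi(u)-\tilde c_a\qquad\text{for all arcs }a=(u,v),$$
for some function $\pi$ with $\pi(s)=0$. Parallel copies thus have equal tolls.

Call $\pi$ *admissible* if these tolls are non-negative and vanish on the heavy arcs. Equivalently:

- $\pi(u^+)=\pi(u)\in[0,M]$ for all $u\in V$, and $\pi(t)=M$;
- $\pi$ never decreases along a track arc;
- $\pi$ changes by at most one across each unit link.

An admissible $\pi$ has tolls at most $\max(M,2)=M$. It uses between $N_1\operatorname{inc}(\pi)$ and $N_1\operatorname{inc}(\pi)+N_0$ booths.

The function equal to $\min(i,M)$ on layer $i$, interpolated along the links, is admissible and uses fewer than $N_2$ booths. Hence every optimal solution is admissible, and the instance is $M$-bounded.

If the formula is satisfiable, interpolating the function of Lemma 5(a) gives
$$\mathrm{OPT}\le N_1T+N_0\le(1+\epsilon)N_1T.$$
Otherwise, let $\pi$ be optimal. Lemma 5(b) applies to $\lfloor\pi\rfloor$, which increases only where $\pi$ does. As in (9), we get $\mathrm{OPT}>(1-\epsilon)MN_1T$. Taking $\epsilon$ small proves the theorem. $\square$

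Together with Proposition 1, this shows that the approximation threshold of these instances is exactly $M$. In particular, the variant of [5] in which all arcs are used has no constant-factor approximation unless $\mathsf P=\mathsf{NP}$.
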